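# Partial Bridging of Vaccine Efficacy That Is Monotone in Several Biomarkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a vaccine has been tested in one population and is to be used in another, where only baseline biomarkers have been measured. Luedtke and Gilbert (2017) identified a worst-case value for the efficacy in the new population. Their confidence bounds for it are asymptotic and require several unknown functions to be learned quickly. We ask what is possible if one knows only that efficacy is bounded and monotone in each of $d$ biomarkers. We construct a lower confidence bound that is valid at every sample size under this assumption. When $d\le2$, under bounds on the biomarker densities, it converges at the parametric rate uniformly over all monotone efficacy surfaces. There is no logarithmic loss, and no smoothness or margin condition is needed. If Hölder and margin conditions hold with some unknown positive exponent, a second estimator attains the efficiency bound for case-only data. When $d\ge3$, no procedure attains the parametric rate uniformly, even over Lipschitz surfaces with no flat parts. Our bound then converges at rate $m^{-1/d}$ in the number $m$ of trial cases, which is optimal up to a logarithmic factor.

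## 1 Introduction

Decisions about using a vaccine in a new population must often rest on trials run elsewhere. It may be reasonable to carry over the efficacy within biomarker strata (Gilbert and Huang, 2016; Wang et al., 2024). Overall efficacy, however, also depends on how unvaccinated risk is spread over the strata. Luedtke and Gilbert (2017), hereafter LG, proposed reporting the efficacy $\phi$ under the least favorable allocation of this risk, together with a lower confidence bound.

A lower confidence bound is hard to obtain because $\phi$ is a minimum. An estimated allocation is never less favorable than the true worst case, so evaluating it on fresh data overstates $\phi$. For the value of an optimal treatment rule, which is a maximum, the same error makes a lower bound conservative (Luedtke and van der Laan, 2016).

LG assume that this error is $o_P(n^{-1/2})$. They also assume rates for nuisance estimators and exclude ties in efficacy at the worst-case threshold. Inference for the related worst-case subpopulation effect rests on conditions of the same kind (Jeong and Namkoong, 2020; Kallus, 2023). Smoothness is a poor substitute for them: the $L_1$ norm of a regression function cannot be estimated at the parametric rate over a Hölder ball of any order (Lepski et al., 1999).

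LG show in their Appendix E.2 that monotonicity in a single biomarker removes the problem of ties, because the ordering of the strata is then known. In their motivating dengue example, however, efficacy increases with two variables, age and prior exposure. The worst case is then indexed by an arbitrary upper set in the plane. These sets do not form a Donsker class (Dudley, 2014), so empirical process arguments lose logarithmic factors (Han, 2021, Remark 2.4). Earlier work on multivariate monotonicity treats the regression surface (Han et al., 2019; Deng and Zhang, 2020), decision rules (Kitagawa et al., 2021) and confidence sets for superlevel sets (Müller et al., 2023). We know of no parametric-rate inference for a functional such as $\phi$ in this model.

We show that such inference is possible exactly when there are at most two biomarkers.

**Organization of article.** Section 2 describes the data and the parameter. Section 3 gives a search that locates the worst case. Section 4 presents the confidence bound (Theorem 4) and the efficient estimator (Theorem 5). Section 5 gives the impossibility results (Theorem 6), and Section 6 discusses limitations. All proofs are in the Appendix.

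## 2 Problem setup

### 2.1 Notation and bridging assumptions

We write $Pf$ for the mean of $f$ under $P$ and $\mathbf 1$ for the vector of ones. Biomarkers take values in $[0,1]^d$. In the completed trial, the vaccination indicator $A$ is randomized 1:1 independently of the biomarkers. Let $r(w)=1-\mathrm{VE}(w)$ be the conditional risk ratio.

We use only the trial participants who became cases, as in Dai et al. (2014). Given their number $m$, their biomarkers and assignments $(X_i,A_i)$ are i.i.d., and Bayes' rule gives
$$\Pr(A_i=1\mid X_i=x)=p(x)\triangleq\frac{r(x)}{1+r(x)}.$$
Unequal allocation only multiplies $r$ by a known constant. From the new population we have an independent i.i.d. sample of biomarkers $W_1,\dots,W_n\sim P_\star$.

Experts specify functions $0\le\lambda\le\upsilon\le\bar\upsilon$ and a marginal risk $\mu>0$. The bridging assumptions of LG are as follows.

- **B1)** The conditional efficacy in the new population is at least $1-r$.
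- **B2)** The conditional unvaccinated risk in the new population lies between $\lambda$ and $\upsilon$ and has mean $\mu$.

After reversing coordinates if needed, our shape assumption is:

- **M)** $r:[0,1]^d\to[0,R]$ is Borel and nondecreasing in each coordinate, with $R>0$ known.

Let $\mathcal M$ contain all laws satisfying M and $P_\star\lambda\le\mu\le P_\star\upsilon$. For $\kappa>1$, let $\mathcal M_\kappa\subset\mathcal M$ contain those for which $X_i$ has a density $q\in[1/\kappa,\kappa]$ and $P_\star$ has a density $q_\star\le\kappa$. Both densities are unknown and may be discontinuous everywhere.

If $d=1$, we append an independent uniform coordinate to every biomarker. All constructions therefore take $d\ge2$.

### 2.2 Partial bridging formula

Under B1 and B2, the marginal efficacy in the new population is at least
$$\phi\triangleq1-V/\mu,\qquad V\triangleq\max\{P_\star(fr):\lambda\le f\le\upsilon,\ P_\star f=\mu\}.$$
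This is the parameter of LG. For a threshold $\theta$, define
$$f_\theta\triangleq\lambda+(\upsilon-\lambda)1\{r>\theta\},\qquad g_\theta\triangleq f_\theta\cdot(r-\theta),\qquad D(\theta)\triangleq\theta\mu+P_\star g_\theta.$$
Put $\theta^0\triangleq\inf\{\theta\ge0:P_\star f_\theta\le\mu\}$ and $\Delta\triangleq D-V$. The next lemma is the usual duality for conditional value at risk (Rockafellar and Uryasev, 2000).

**Lemma 1.** *The function $\Delta$ is convex, nonnegative and $\bar\upsilon$-Lipschitz. Moreover, $\theta^0\in[0,R]$ and $\Delta(\theta^0)=0$.*

## 3 Locating the worst case

Write each $w$ as $u+t\mathbf 1$, where $\min_ju_j=0$ and $0\le t\le\ell\triangleq1-\max_ju_j$. Then $dw=du\,dt$, and $r$ is nondecreasing along each line $u$. Given $\theta\in[0,R]$, we search each line for an interval on which $r$ cannot be distinguished from $\theta$.

The search uses a fold of $\nu$ cases and a constant $a>0$. Draw $N\sim\mathrm{Poisson}(\nu/2)$ and retain the first $N\wedge\nu$ cases. Put
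$$p_\theta\triangleq\frac{\theta}{1+\theta},\qquad\sigma(h)\triangleq(\nu h^d)^{-1/2},\qquad h_{\min}\triangleq\nu^{-1/d},\qquad h_k\triangleq\ell2^{-k}.$$
Let $S\triangleq\{x\in(0,1)^d:x_2-x_1>1/2\}$ and $S_{k,i}\triangleq u+ih_k\mathbf 1+h_kS$. On a given line, sets from different levels $k$ are disjoint. For $0\le i<2^k$, define the score
$$z_{k,i}\triangleq\sigma(h_k)\sum_{j:X_j\in S_{k,i}}(A_j-p_\theta).$$
Set $z_{k,i}=-\infty$ for $i<0$ and $z_{k,i}=+\infty$ for $i\ge2^k$. Let $I_{k,i}\triangleq[ih_k,(i+1)h_k]$.

If $\ell<4h_{\min}$, return $[0,\ell]$. Otherwise set $i_1=-1$ and do the following for $k=2,3,\dots$

1. Restrict attention to the window of indices $2i_{k-1}-3,\dots,2i_{k-1}+10$. Call $i$ a *crossing* if $i$ and $i+3$ are in the window, $z_{k,i}\le-a$ and $z_{k,i+3}\ge a$.
2. If there is no crossing, return $I_{k,i}$ for the first $i$ minimizing $\max(-z_{k,i-1},z_{k,i+1})$ subject to $i\pm1$ being in the window.
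3. Otherwise let $i_k$ be the first crossing. If $h_{k+1}<h_{\min}$, return $I_{k,i_k\vee0}$. If not, continue.

Every window contains at least three consecutive finite scores, so the returned interval $\hat I$ lies in $[0,\ell]$. Denote its midpoint by $\hat c$ and its length by $\hat h$.

The estimated allocation $\hat f_\theta$ equals $\lambda$ where $t\le\hat c$ and $\upsilon$ where $t>\hat c$. Its error is described by the identity
$$g_\theta=\hat f_\theta\cdot(r-\theta)+(\upsilon-\lambda)\rho,\qquad\rho\triangleq\begin{cases}(r-\theta)_+,&t\le\hat c,\\(\theta-r)_+,&t>\hat c.\end{cases}\tag{1}$$

To state what the search achieves, let $F(t)\triangleq p(u+t\mathbf 1)-p_\theta$, extended by $-\infty$ for $t<0$ and $+\infty$ for $t>\ell$. Let $t^*\in[0,\ell]$ be such that $F\le0$ to its left and $F>0$ to its right. Let $h^*$ be the smallest $h\in\{2^jh_{\min}:j\ge0\}$ with
$$F(t^*-h)\le-\sigma(h),\qquad F(t^*+h)\ge\sigma(h),\tag{2}$$
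and put $\sigma^*\triangleq\sigma(h^*)$. Because $d\ge2$,
$$h^*\sigma^*\le h_{\min}.\tag{3}$$

In the next two lemmas we suppose that all $N$ cases are available, so that they form a Poisson process. This fails with probability at most $e^{-\nu/6}$, which the theorems take into account.

**Lemma 2.** *There is $a_0=a_0(d,\kappa)$ such that the following holds on $\mathcal M_\kappa$ when $a\ge a_0$. For each $\theta$ and each line with $\ell\ge4h_{\min}$, there is a random variable $\Lambda\ge1$ with $\mathbb E\Lambda^{d\vee500}\le C(d,\kappa,a)$ such that*
$$\hat h\ge h^*/\Lambda,\qquad\hat I\subset[t^*-\Lambda h^*,t^*+\Lambda h^*],\qquad\sup_{\hat I}|F|\le\Lambda\sigma^*.$$

The search selects a bandwidth in the spirit of Lepski (1990), but its critical value $a$ does not grow with the sample size.

Let $Q'$ be the empirical distribution of $n'$ observations from $P_\star$. We estimate the threshold by
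$$\hat\theta\triangleq\mathrm{Leb}\{\theta\in[0,R]:Q'\hat f_\theta>\mu\}.\tag{4}$$

**Lemma 3.** *If $a\ge a_0$, then $\mathbb E\Delta(\hat\theta)\le C\bar\upsilon(\nu^{-1/d}+n'^{-1/2})$ on $\mathcal M_\kappa$, where $C=C(d,\kappa,a,R)$.*

## 4 Estimation

### 4.1 Constructing a lower confidence bound

Fix $\alpha\in(0,1)$, and let $\bar p\triangleq R/(1+R)$ and $L\triangleq(1+R)^2$. Split the cases into three folds of size $\nu=\lfloor m/3\rfloor$. Split the new sample into two halves of size $n'=\lfloor n/2\rfloor$, with empirical distributions $Q'$ and $Q$.

1. Compute $\hat\theta$ from the first fold and $Q'$. Run the search at $\hat\theta$ on the second fold to obtain $\hat c$, $\hat h$ and $\hat f$. The remaining steps use cases from the third fold only.
2. For each $w$, take the largest cube in $[0,1]^d$ with lowest corner $w$. List the cases in it by increasing sup-norm distance from $w$, breaking ties by index. Let $T(w)$ be the number of vaccinated cases before the first unvaccinated one. If no case is unvaccinated, let $T(w)$ be the length of the list plus $R$.
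3. Put $\eta=(|t-\hat c|+\hat h)/2$. Let $B(w)$ be the cube $[w,w+\eta\mathbf 1]$ if $t\le\hat c$, and $[w-\eta\mathbf 1,w]$ otherwise. Suppose it contains $N(w)$ cases, of which a fraction $\bar A$ is vaccinated. Set
$$H(w)\triangleq\begin{cases}L(\bar A-p_{\hat\theta})_+,&t\le\hat c,\\L(p_{\hat\theta}-\bar A)_+,&t>\hat c,\end{cases}$$
with $H(w)=L$ if $N(w)=0$.
4. Let $k_i(w)$ be the position of case $i$ in the list of Step 2, or $\infty$ if it is absent. With $0/0=0$, set
$$b_i(w)\triangleq\bar p^{\,(k_i(w)-1)/2}+\frac{1\{X_i\in B(w)\}}{N(w)},\qquad\hat s^2\triangleq L^2\bar\upsilon^2\sum_i(Qb_i)^2.$$
5. Let $Z\triangleq\hat f\cdot(T-\hat\theta)+(\upsilon-\lambda)H$ and
$$\hat V\triangleq\hat\theta\mu+QZ+\hat s\sqrt{2/\alpha}+R\bar\upsilon\sqrt{\frac{\log(2/\alpha)}{2n'}}.$$
Report $\hat\phi_L\triangleq1-\hat V/\mu$, truncated to $[1-R,1]$.

**Theorem 4.** *Let $m\ge3$ and $n\ge2$.*

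*(i) For every law in $\mathcal M$, every $a>0$ and every value of $X_1,\dots,X_m$,*
$$\Pr(\hat\phi_L\le\phi\mid X_1,\dots,X_m)\ge1-\alpha.$$

*(ii) If $a\ge a_0$, there is $C=C(d,\kappa,a,R,\alpha)$ such that*
$$\sup_{\mathcal M_\kappa}\mathbb E|\hat\phi_L-\phi|\le C\,\frac{\bar\upsilon}{\mu}\left(m^{-1/(d\vee2)}+n^{-1/2}\right).$$

Both parts allow $r$ to have jumps and flat regions, including at $\theta^0$. Part (i) needs neither densities nor overlap between the populations. The bound in (ii) does not deteriorate for rare diseases, since it involves the risks only through $m$, $\kappa$ and the ratio $\bar\upsilon/\mu$.

**Intuition for the construction.** Step 2 uses inverse sampling (Haldane, 1945) along a one-sided ordering of neighbors like that of Müller et al. (2023). By monotonicity, $T$ overestimates $r$ on average. Likewise $H$ overestimates $\rho$. Identity (1) then gives validity however the search performs.

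The search controls the size of the overestimate. If $r$ equals $\theta$ along a stretch and then jumps, a cut at the jump would cost $\int dy/(y\sqrt m)\asymp m^{-1/2}\log m$ when $d=2$. A cut placed well inside the flat stretch costs only $m^{-1/2}$. Lemma 2 says that the search finds such a cut.

**Remark.** Theorem 4 also covers additive effects. Let $Y'\in\{0,1\}$ have a monotone regression function $\tau$. Toss a fair coin for each observation. On tails record $A=0$. On heads record $A=1$ if $Y'=1$, and discard the observation otherwise. The recorded data follow our model with $r=\tau$. In a 1:1 trial with outcome $Y\in[0,1]$ and treatment $A'$, draw $Y'$ with success probability $\{1+(2A'-1)Y\}/2$. Then $\tau$ is an affine function of the conditional average treatment effect. Taking $\lambda=0$ and $\upsilon=1$ gives a bound on its conditional value at risk.

### 4.2 An asymptotically linear estimator

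Let $d=2$ and fix a law in $\mathcal M_\kappa$. Suppose that the following hold for some unknown $\gamma\in(0,1]$.

- **S1)** The functions $r,q,q_\star,\lambda,\upsilon$ are Hölder continuous with exponent $\gamma$, and $q_\star$ and $\upsilon-\lambda$ are bounded away from zero.
- **S2)** $P_\star\lambda<\mu<P_\star\upsilon$, and $P_\star\{|r-\theta^0|\le x\}\le Cx^\gamma$ for all $x>0$.

The exponent may be arbitrarily small. The term $\rho$ in (1) can contribute at the parametric order, so we estimate it. For this we use polynomial approximation, an idea due to Lepski et al. (1999) and developed by Cai and Low (2011). Put
$$\varepsilon=m^{-1/2},\quad K=\lceil(\log m)^{1/50}\rceil,\quad J=K^{11},\quad M=e^{(\log m)^{1/2}},\quad\omega=e^{-(\log m)^{3/4}}.$$

1. Set aside two folds of $\nu=\lfloor m/K^2\rfloor$ cases and $n'=\lfloor n/K^2\rfloor$ new observations. Let $Q$ be the empirical distribution of the other new observations. Of the other cases, keep a Poisson number with mean $m'=m-3\nu$, or all of them if there are too few. Call these the main cases.
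2. Compute $\hat\theta$ by (4) from the first fold. Let $\Theta$ consist of those points among $\hat\theta$ and $\hat\theta\pm m^{-1}(1+K^{-2})^j$, $j\ge0$, that lie in $(0,R]$ and within $\omega$ of $\hat\theta$.
3. Partition the square into cells of side $\delta=1/\lceil m^{1/2}/\log^2m\rceil$. On a cell with $N_1$ vaccinated and $N_0$ unvaccinated main cases, set $\hat r=N_1/(N_0+1)$.
4. For each $\theta\in\Theta$, run the search on the second fold. If $\hat h<M\varepsilon$ and the nearer end of the line is within $K\hat h$ of $\hat c$, move $\hat c$ to that end. Define $\hat f_\theta$ and $\rho$ from the resulting $\hat c$.
5. Call a line *active* if $M\varepsilon\le\hat h\le1/M$. For $w$ on an active line with $|t-\hat c|\le K\hat h$, define $B(w)$ as before but with $\eta=\hat h/K^3$, and put $b=\lfloor m\hat h^2/K^{18}\rfloor$. If $B(w)$ contains at least $Jb$ main cases, let $\hat\rho(w)$ be the statistic of Lemma A.1 applied to the first $Jb$ assignments. Use the sign $+$ if $t\le\hat c$ and $-$ otherwise. In all other situations set $\hat\rho(w)=0$.
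6. Let $\hat D(\theta)=\theta\mu+Q[\hat f_\theta\cdot(\hat r-\theta)+(\upsilon-\lambda)\hat\rho]$ and $\hat\phi=1-\min_\Theta\hat D/\mu$. Set $\hat\phi=0$ if any step is undefined.

Let $q_0\triangleq q/(1+r)$ and $\chi_\theta\triangleq f_\theta q_\star/q_0$.

**Theorem 5.** *Suppose S1 and S2 hold, $a\ge a_0$, and $n\asymp m\to\infty$. Then*
$$\hat\phi-\phi=-\frac1{\mu n}\sum_{j=1}^n\{g_{\theta^0}(W_j)-P_\star g_{\theta^0}\}-\frac1{\mu m}\sum_{i=1}^m\chi_{\theta^0}(X_i)\{A_i-r(X_i)(1-A_i)\}+o_P(m^{-1/2}).$$
*These influence functions are the canonical gradients of $\phi$ in the nonparametric model for the two samples. Hence $\hat\phi$ is asymptotically normal and attains the efficiency bound of that model.*

## 5 Three or more biomarkers

Take $\lambda\equiv0$ and $\upsilon\equiv2\mu$. Let $\mathcal N\subset\mathcal M_\kappa$ contain the laws for which $P_\star$ is uniform and the density of a case $(x,A)$ is proportional to $r(x)^A$. These arise from trials with uniform biomarkers and constant unvaccinated risk, so only $r$ is unknown.

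**Theorem 6.** *Let $d\ge3$. There are $c,c_0>0$, depending only on $d,\kappa,R$, such that the following hold for any $n$.*

*(i) Let $\delta_m=c\,m^{-1/d}(\log m)^{1/d-1}$. Every estimator $\tilde\phi$, and every lower confidence bound $\tilde\phi_L$ with coverage at least $1-\alpha$ on $\mathcal N$, satisfy*
$$\liminf_m\sup_{\mathcal N}\Pr(|\tilde\phi-\phi|\ge\delta_m)\ge\tfrac12,\qquad\liminf_m\sup_{\mathcal N}\Pr(\phi-\tilde\phi_L\ge\delta_m)\ge1-\alpha.$$

*(ii) Restrict $\mathcal N$ to Lipschitz $r$ whose partial derivatives lie in $[c_0/2,3c_0/2]$ almost everywhere. Then (i) holds with $\delta_m=m^{-2/(d+2)-\epsilon}$ for every $\epsilon>0$.*

*(iii) If $\tilde\phi_L$ has the conditional coverage property of Theorem 4(i), then*
$$\sup_{\mathcal N}\Pr(\phi-\tilde\phi_L\ge c\,m^{-1/d})\ge(1-\alpha)/2.$$

Thus the rate $m^{-1/d}$ in Theorem 4 is exactly optimal among conditionally valid bounds. Among all bounds it is optimal up to a factor $(\log m)^{1-1/d}$. Since $2/(d+2)<1/2$, part (ii) shows that excluding jumps and ties does not restore the parametric rate.

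## 6 Discussion

For one or two biomarkers, monotonicity of a bounded risk ratio can replace the rate, empirical process and no-ties conditions used in earlier inference for partial bridging. For more biomarkers it still gives exact coverage, but the parametric rate is lost.

Our results have three limitations. First, $\lambda$ and $\upsilon$ are specified in advance and the cases share one efficacy surface. LG also allow risk bounds estimated from the trials, and combinations of differing surfaces. Second, we have not optimized constants or run simulations, and the tuning sequences in Section 4.2 were chosen to simplify the proof. Third, Theorem 5 is a statement at a fixed law. We do not know whether a single bound can have the coverage of Theorem 4 and also match the efficient Wald bound at regular laws.

# Appendix

## A Proofs

Dividing $\lambda,\upsilon,\mu$ by $\bar\upsilon$ changes neither $\phi$ nor our procedures, so we take $\bar\upsilon=1$. The positive constants $c,C$ may change from line to line. When the line $u$ is fixed, we write $r(t)$ for $r(u+t\mathbf 1)$.

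### A.1 The worst case and the search (Lemmas 1–3)

**Proof of Lemma 1.** Pointwise, $g_\theta=\max_{f\in[\lambda,\upsilon]}f\cdot(r-\theta)$. This gives convexity and the Lipschitz bound. It also gives $P_\star(fr)=\theta\mu+P_\star[f\cdot(r-\theta)]\le D(\theta)$ for every feasible $f$.

Since $f_R=\lambda$, we have $\theta^0\le R$. The definition of $\theta^0$ yields
$$P_\star f_{\theta^0}\le\mu\le P_\star[\lambda+(\upsilon-\lambda)1\{r\ge\theta^0\}].\tag{A.1}$$
So some feasible $f$ equals $f_{\theta^0}$ off $\{r=\theta^0\}$. For this $f$, $P_\star(fr)=D(\theta^0)$. ∎

**Proof of Lemma 2.** The set $S$ has volume $1/8$, and $S_{k,i}$ lies in the cube whose diagonal is $I_{k,i}$. Hence every finite score satisfies
$$\mathbb Ez_{k,i}=\frac{c_{k,i}\bar F_{k,i}}{\sigma(h_k)},\qquad\frac1{16\kappa}\le c_{k,i}\le\frac\kappa{16},\qquad F(ih_k)\le\bar F_{k,i}\le F((i+1)h_k).\tag{A.2}$$
Its cumulant of order $j\ge2$ is at most $\kappa\sigma(h_k)^{j-2}\le\kappa$ in absolute value.

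Let $\xi_k$ be the largest value of $|z_{k,i}-\mathbb Ez_{k,i}|$ over the finite scores in the level-$k$ window, and let $\xi_1=0$. The window has 14 indices and is determined by earlier levels, which are independent of level $k$. So each conditional moment of $\xi_k$ given the earlier levels is bounded in terms of its order and $\kappa$.

Let $\tau$ be the last level examined, and put $x_k=h_k/h^*$.

*Step 1: the search does not go too far.* Take $a\ge\kappa$. Suppose $i$ is a crossing at level $k$ and $\xi_k\le a/2$. By (A.2),
$$F(ih_k)\le-\sigma(h_k),\qquad F((i+4)h_k)\ge\sigma(h_k).$$
This also holds for infinite scores. Thus $ih_k\le t^*\le(i+4)h_k$, and (2) holds for all $h\ge4h_k$. Therefore $x_k\ge1/8$.

Let $k_0$ be the first level with $x_k<1/8$. Since $h^*\le2\ell$, we have $k_0\ge3$ and $x_{k_0}\ge1/16$. From level $k_0$ on, continuing requires $\xi_k>a/2$. Hence
$$\Pr(\tau\ge k_0+j)\le(C_\kappa/a)^j.$$
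For $a_0$ large enough, $x_\tau^{-d}$ therefore has a bounded moment of order $2(d\vee500)$.

Define $\Xi=1\vee\max_{k\le\tau}\xi_k(1\vee x_k)^{-1/2}$. The event $\{\tau\ge k\}$ is determined by earlier levels, so for each $s\ge1$,
$$\mathbb E\Xi^s\le1+C_s\sum_k\Pr(\tau\ge k)(1\vee x_k)^{-s/2}\le C_s'.$$

*Step 2: $F$ is small on $\hat I$.* We claim that
$$\sup_{\hat I}|F|\le C\,\Xi\,(1\vee x_\tau)^{1/2}\sigma(h_\tau).\tag{A.3}$$
If the search ends with a crossing, then $h_\tau<2h_{\min}$, and the claim follows from $|F|\le1$.

Suppose it ends without one. The three lowest intervals of the window lie to the left of $I_{\tau-1,i_{\tau-1}}$, whose score is negative. The three highest lie to the right of $I_{\tau-1,i_{\tau-1}+3}$, whose score is positive. Put $y=a+C(\xi_{\tau-1}+\xi_\tau)$. By (A.2), the three lowest scores are at most $y$ and the three highest are at least $-y$.

Let $j$ be the first index in the window with $z_{\tau,j}\ge-y$. Then $j+2$ is in the window. If $j$ is the lowest index, then $z_{\tau,j+2}\le y$. Otherwise $z_{\tau,j-1}<-a$, and since $j-1$ is not a crossing, again $z_{\tau,j+2}\le y$.

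The returned index $i$ therefore has $z_{\tau,i-1}\ge-y$ and $z_{\tau,i+1}\le y$. On $\hat I$ we have $\bar F_{\tau,i-1}\le F\le\bar F_{\tau,i+1}$, so (A.2) gives (A.3).

*Step 3: the search does not stop too early.* If $x_\tau\ge2$, then $\hat I$ contains a point at distance at least $h^*$ from $t^*$. At that point $|F|\ge\sigma^*=x_\tau^{d/2}\sigma(h_\tau)$. Comparing with (A.3) and using $d\ge2$ gives $x_\tau\le C_1\Xi^2$. We take $C_1\ge(16\kappa)^2$, so this also holds when $x_\tau<2$.

*Step 4: location.* Let $k$ be the last level before $\tau$ for which $k=1$ or $x_k>C_1\Xi^2$. By Step 3, $x_k\le2C_1\Xi^2$. We claim that
$$i_kh_k<t^*+h^*,\qquad(i_k+4)h_k>t^*-h^*.$$
This is clear for $k=1$. For $k>1$, failure of the first inequality would give $z_{k,i_k}\ge x_k/(16\kappa)-\Xi x_k^{1/2}>0$, which is impossible at a crossing. The second inequality is symmetric.

At each later level $j$, the left endpoint moves by at most $10h_j$. Thus $\hat I$ lies within $C\Xi^2h^*$ of $t^*$. The lemma follows with $\Lambda=C\Xi^2(1\vee x_\tau^{-d})$ and the Cauchy–Schwarz inequality. ∎

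**Proof of Lemma 3.** On a line with $\ell\ge4h_{\min}$, the function $\rho$ vanishes except between $\hat c$ and $t^*$. There, $\rho\le L|F(\hat c)|$ almost everywhere. By Lemma 2 and (3),
$$\int\rho\,dt\le L\Lambda^2h^*\sigma^*\le L\Lambda^2h_{\min}.\tag{A.4}$$
On shorter lines the integral is at most $4Rh_{\min}$. So $\mathcal R(\theta)\triangleq P_\star[(\upsilon-\lambda)\rho]$ satisfies $\mathbb E\mathcal R(\theta)^2\le Ch_{\min}^2$.

Combining $V\ge\theta^0\mu+P_\star[\hat f_\theta\cdot(r-\theta^0)]$ with (1) gives
$$\Delta(\theta)\le\mathcal R(\theta)+(\theta-\theta^0)(\mu-P_\star\hat f_\theta).$$
Call $\theta$ *misleading* if $(\theta-\theta^0)(\mu-Q'\hat f_\theta)\le0$. In that case $\Delta(\theta)\le\mathcal R(\theta)+R|(Q'-P_\star)\hat f_\theta|$. With $y=h_{\min}+n'^{-1/2}$, Markov's inequality bounds the probability that $\theta$ is misleading by $1\wedge Cy^2/\Delta(\theta)^2$.

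By (4), the misleading points on the same side of $\theta^0$ as $\hat\theta$ have measure at least $|\hat\theta-\theta^0|$. On each side, $|\Delta'|$ is nondecreasing in the distance from $\theta^0$. Hence
$$\mathbb E\Delta(\hat\theta)\le\int_0^R|\Delta'(\theta)|\Pr(\theta\text{ is misleading})\,d\theta\le2\int_0^\infty\Big(1\wedge\frac{Cy^2}{x^2}\Big)dx\le Cy.\qquad∎$$

### A.2 The lower confidence bound (Theorem 4)

Write $\theta=\hat\theta$. Let $\mathbb E_A$ denote expectation over the third-fold assignments, given everything else.

**Proof of (i).** Fix $w$. Let $r_k$ and $p_k$ be the values of $r$ and $p$ at the $k$th listed case, with $r_k=R$ beyond the end of the list. Then $r_k\ge r\triangleq r(w)$.

Let $e_k$ be the mean of the statistic $T$ computed from position $k$ onward. Then $e_k=p_k(1+e_{k+1})$, with terminal value $R$. Therefore
$$e_k-r=p_k(e_{k+1}-r)+\frac{r_k-r}{1+r_k},$$
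and so
$$0\le\mathbb E_AT(w)-r(w)\le\sum_{k\ge1}\bar p^{\,k-1}(r_k-r).\tag{A.5}$$
Next, $|r-\theta|\le L|p-p_\theta|$. Monotonicity and Jensen's inequality thus give $\mathbb E_AH\ge\rho$. By (1), $\mathbb E_AZ\ge g_\theta$ pointwise.

Changing the $k$th listed assignment from 0 to 1 changes $T$ by the product of the first $k-1$ assignments times $1+T'$. Here $T'$ is the statistic computed from position $k+1$ onward. It is the conditional mean of the run length obtained by continuing the list with independent Bernoulli$(\bar p)$ variables. Comparison with a geometric variable gives
$$\mathbb E_A(1+T')^2\le(1+\bar p)/(1-\bar p)^2\le2L.$$
Changing an assignment in $B(w)$ changes $H(w)$ by at most $L/N(w)$. So the effect of $A_i$ on $QZ$ has conditional $L^2$ norm at most $2L\,Qb_i$. Bernoulli variances are at most $1/4$, and the Efron–Stein inequality gives $\mathrm{Var}_A(QZ)\le\hat s^2$.

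By Chebyshev's inequality, $QZ+\hat s\sqrt{2/\alpha}\ge Qg_\theta$ except with probability $\alpha/2$. The function $g_\theta$ takes values in $[-\theta,R-\theta]$, and $Q$ is independent of $\hat\theta$ and the cases. By Hoeffding's inequality, the last term of $\hat V$ is at least $(P_\star-Q)g_\theta$ except with probability $\alpha/2$. Both statements hold given $X_1,\dots,X_m$. When both events occur, $\hat V\ge D(\theta)\ge V$. ∎

**Proof of (ii).** Since $|\hat\phi_L-\phi|\le R$, treating the retained cases as Poisson costs at most $2Re^{-\nu/6}$. From the proof of (i),
$$\mathbb E|\hat V-V|\le\mathbb E\Delta(\hat\theta)+\kappa\int\mathbb E(T-r)\,dw+\kappa\int\mathbb EH\,dw+C\,\mathbb E\hat s+Cn^{-1/2}.$$
Lemma 3 handles the first term. We bound the next three with $\theta$ held fixed.

*Bias of $T$.* Extend $r(t)$ by $R$ for $t>\ell$. Let $U_{(k)}$ be the $k$th order statistic of $\nu$ uniform variables, with $U_{(k)}=2$ for $k>\nu$. Put $\zeta_k=(\kappa U_{(k)})^{1/d}$.

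For $x\le\ell-t$, the cube $[w,w+x\mathbf 1]$ has probability at least $x^d/\kappa$. So the $k$th listed case is within distance $x$ with probability at least $\Pr(\zeta_k\le x)$. It follows that $\mathbb Er_k\le\mathbb E\,r(t+\zeta_k)$. Now
$$\int_0^\ell\{r(t+x)-r(t)\}\,dt\le Rx,\qquad\mathbb E\zeta_k\le(2\kappa k/\nu)^{1/d}.$$
By (A.5), $\int\mathbb E(T-r)\,dw\le Ch_{\min}$.

*Mean of $H$.* Lines with $\ell<4h_{\min}$ contribute at most $Ch_{\min}$. On any other line, condition on the search and consider $y=\hat c-t\ge0$. The other side is symmetric.

The top corner of $B(w)$ is at position $\max\hat I-y/2$ on the line. In particular $B(w)\subset[0,1]^d$, and so $\mathbb E(N(w)+1)^{-1}\le\kappa\sigma(\eta)^2$. Given $N(w)$, the assignments in $B(w)$ are i.i.d. with some mean $p_\theta+\bar F$. By Lemma 2, $\bar F\le\Lambda\sigma^*$ and $\eta\ge h^*/(2\Lambda)$. Thus
$$\mathbb EH\le C\{\Lambda\sigma^*+\sigma(\eta)\}\le C\Lambda^{d/2}\sigma^*.$$
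If $y\ge4\Lambda h^*$, the top corner is at or below $t^*-h^*$, so $\bar F\le-\sigma^*$. Using $(x-\sigma^*)_+\le x^2/\sigma^*$, $\sigma^*\le1$ and $\eta\ge y/2$, we then get $\mathbb EH\le C\sigma(y)^2/\sigma^*$. The integral along the line is therefore at most
$$C\Lambda^{1+d/2}h^*\sigma^*+\frac C{\sigma^*}\int_{h^*}^\infty\sigma(y)^2\,dy\le C\Lambda^dh^*\sigma^*.$$
By (3) and Lemma 2, $\int\mathbb EH\,dw\le Ch_{\min}$.

*Size of $\hat s$.* Since $\sum_ib_i^2\le C$ pointwise,
$$\mathbb E\hat s^2\le C/n+C\sum_i\mathbb E(P_\star b_i)^2.$$
Condition on the search and on $X_i=x$. If case $i$ is listed for $w$, then $k_i(w)-1$ stochastically dominates a $\mathrm{Bin}(\nu-1,\|x-w\|_\infty^d/\kappa)$ variable. Also, $\mathbb E\{1+\mathrm{Bin}(\nu-1,\pi)\}^{-2}\le2/(\nu\pi)^2$. So the conditional $L^2$ norm of $b_i(w)$ is at most
$$Ce^{-c\nu\|x-w\|_\infty^d}+\frac{C\,1\{x\in B(w)\}}{\nu|B(w)|}.$$
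By Minkowski's inequality, that of $P_\star b_i$ is at most $C\{1+G(x)\}/\nu$, where
$$G(x)=\int\frac{1\{x\in B(w)\}}{|B(w)|}\,dw.$$

Let $\varphi\ge0$, and let $\varphi^*(w)$ be the supremum of its averages over cubes containing $w$. Since $w\in B(w)$, the Hardy–Littlewood maximal inequality gives
$$\int G\varphi\le\int_{[0,1]^d}\varphi^*\le C\|\varphi\|_2.$$
Hence $\|G\|_2\le C$, whatever cubes the search produced. It follows that $\mathbb E\hat s^2\le C(1/n+1/\nu)$. ∎

### A.3 Asymptotic linearity (Theorem 5)

**Lemma A.1.** *For $\theta>0$, integers $b,J\ge1$ and either sign, there is a statistic $\psi$ of $Jb$ binary variables with $|\psi|\le5\cdot6^Jb^{-1/2}$ and the following property. If the variables are i.i.d. with odds $x$ and $b\ge b_0$, then*
$$\big|\mathbb E\psi-\min\{(\pm(x-\theta))_+,\,b^{-1/2}\}\big|\le Cb^{-1/2}/J.$$
*The constants $b_0$ and $C$ are uniform over $x\ge0$ and over $\theta$ in compact subsets of $(0,\infty)$.*

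**Proof.** Form $J$ blocks of size $b$. Let $Y_j$ indicate that the sum in block $j$ is at least $j_0=\lceil bp_\theta\rceil$. Its mean $\pi(p)$ is an increasing bijection of $[0,1]$ as a function of the success probability $p$. By the de Moivre–Laplace theorem,
$$\pi'(p)=b\Pr\{\mathrm{Bin}(b-1,p)=j_0-1\}\ge c\sqrt b\quad\text{when }|p-p_\theta|\le b^{-1/2}.$$

Let $\varphi(p)$ be the minimum in the statement, viewed as a function of $p$. It is $C$-Lipschitz and constant on each side of this interval. So $\varphi\circ\pi^{-1}$ is $Cb^{-1/2}$-Lipschitz on $[0,1]$. By Jackson's theorem, its best uniform approximation $\sum_{j\le J}a_jy^j$ has error at most $Cb^{-1/2}/J$.

This polynomial is bounded by $2b^{-1/2}$, so its coefficients in the shifted Chebyshev basis are bounded by $4b^{-1/2}$. The absolute coefficients of the $j$th basis polynomial sum to at most $6^j$. Hence $\sum_j|a_j|\le5\cdot6^Jb^{-1/2}$. Take $\psi=\sum_{j\le J}a_jY_1\cdots Y_j$. ∎

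**Proof of Theorem 5.** Constants may now depend on the law, and $m$ is large. With probability tending to one no Poisson sample is truncated, so we treat all three as Poisson processes. Every fixed power of $6^J\log m$ is $o(M)$, every fixed power of $M$ is $o(1/\omega)$, and $1/\omega=m^{o(1)}$. Also $K\varepsilon/h\le\sigma(h)\le2K\varepsilon/h$.

*Step 1: reduction to a fixed threshold.* By S2 and (A.1), $P_\star f_{\theta^0}=\mu$. So $r$ takes values on both sides of $\theta^0$, and $0<\theta^0<R$. By S1, for small $x$ each of the sets $\{0<\pm(r-\theta^0)<x\}$ has $P_\star$-probability at least $cx^{2/\gamma}$. Since $\Delta'=\mu-P_\star f_\theta$ almost everywhere,
$$\Delta(\theta)\ge c|\theta-\theta^0|^{1+2/\gamma}\quad\text{near }\theta^0.$$

Lemma 3 gives $\Delta(\hat\theta)=O_P(K\varepsilon)$. Thus $|\hat\theta-\theta^0|\le\omega$ with probability tending to one. On this event, either $|\hat\theta-\theta^0|<1/m$, or some point of $\Theta$ between $\hat\theta$ and $\theta^0$ is within $K^{-2}|\hat\theta-\theta^0|$ of $\theta^0$. By Lemma 1,
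$$\min_\Theta\Delta\le K^{-2}\Delta(\hat\theta)+1/m=o_P(\varepsilon).\tag{A.6}$$

Now fix a nonrandom $\theta$ with $|\theta-\theta^0|\le2\omega$. Call a term *negligible* if its absolute value is at most $C\varepsilon/K$ plus a nonnegative variable of mean at most $C\varepsilon/\log^2m$, uniformly in $\theta$. We show that $\hat D(\theta)-D(\theta)-\mathbb L$ is negligible, where
$$\mathbb L=(Q-P_\star)g_{\theta^0}+\frac1{m'}\sum_{\text{main}}\chi_{\theta^0}(X_i)\{A_i-r(X_i)(1-A_i)\}.$$

This suffices. The grid $\Theta$ is independent of the data used in $\hat D$ and has $O(K^2\log m)=o(\log^2m)$ points. With (A.6), we get $\min_\Theta\hat D=V+\mathbb L+o_P(\varepsilon)$. The summands of $\mathbb L$ are bounded and centered, and a vanishing fraction of each sample is omitted. So $\mathbb L$ differs from its full-sample version by $o_P(\varepsilon)$.

*Step 2: good and bad lines.* Set $\Lambda=1$ when $\ell<4h_{\min}$. Call a line *good* if
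$$\ell>M^2\varepsilon,\qquad h^*<M^{-2},\qquad2\Lambda^2\le K,$$
and *bad* otherwise.

If $h^*\ge M^{-2}$, then (2) fails at $h^*/2$. The line then has a segment of length $M^{-2}/2$ on which $|r-\theta|\le CKM^2\varepsilon\le\omega$. By S1 and S2, such lines have measure at most $CM^2\omega^\gamma$. Lines with $\ell\le M^2\varepsilon$ have measure $2M^2\varepsilon$. Finally, $\mathbb E\Lambda^21\{2\Lambda^2>K\}\le CK^{-249}$. Therefore
$$\mathbb E\int_{\text{bad}}\Lambda^2\,du\le CK\log^{-5}m.\tag{A.7}$$

On a good line, before $\hat c$ is moved, Lemma 2 gives
$$\hat h\le1/M,\qquad|\hat c-t^*|\le K\hat h,\qquad\sup_{\hat I}|r-\theta|\le CK^2\varepsilon/\hat h.\tag{A.8}$$

Suppose a good line is inactive. Then $\hat h<M\varepsilon$, so $h^*\le KM\varepsilon<\ell/2$ and $\sigma^*\ge1/M$. If $t^*$ were interior, we would have $F(t^*)=0$. Then (2) and S1 would give $1/M\le C(KM\varepsilon)^\gamma$, which is false. So $t^*$ is an end of the line, and $\hat c$ is moved to it. On such a line, $\hat f_\theta=f_\theta$ and $\rho=\hat\rho=0$ almost everywhere.

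Together with (A.7), (A.8) and S2, this yields
$$\mathbb E\|\hat f_\theta-f_{\theta^0}\|_2^2\le C\log^{-4}m.\tag{A.9}$$
On any line with $\ell\ge4h_{\min}$, moving $\hat c$ adds at most $CK\hat h\{\Lambda\sigma^*+(KM\varepsilon)^\gamma\}$ to (A.4), and it occurs only if $\hat h<M\varepsilon$. Hence on every line
$$\int\rho\,dt\le CK^2\Lambda^2\varepsilon.\tag{A.10}$$

*Step 3: decomposition.* Let $\Pi$ denote $q_0$-weighted averaging over the cells, and put $\bar r=\Pi r$. By (1), $\hat D(\theta)-D(\theta)$ is the sum of
$$\begin{aligned}
\text{Term 1}&=(Q-P_\star)[\hat f_\theta\cdot(\hat r-\theta)],&\text{Term 2}&=P_\star[\hat f_\theta\cdot(\hat r-\bar r)],\\
\text{Term 3}&=P_\star[\hat f_\theta\cdot(\bar r-r)],&\text{Term 4}&=Q[(\upsilon-\lambda)\hat\rho]-P_\star[(\upsilon-\lambda)\rho].
\end{aligned}$$

In each cell, $N_0$ and $N_1$ are independent Poisson variables with means $\beta$ and $\bar r\beta$, where $\beta\asymp\log^4m$. Write
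$$e\triangleq\hat r-\bar r-\frac{N_1-\bar rN_0}\beta=\frac{(N_1-\bar rN_0)(\beta-N_0-1)/\beta-\bar r}{N_0+1}.$$
Then $\mathbb Ee=-\bar r\exp(-\beta)$, and Hölder's inequality gives $\mathbb Ee^2\le C\beta^{-2}$. Consequently $\mathbb E(\hat r-\bar r)^2\le C/\beta$.

The cells form fewer than $2/\delta$ diagonal chains. Telescoping along them shows that the oscillations of $r$ over the cells sum to at most $2R/\delta$. It also shows that $1\{r>\theta\}$ is nonconstant on at most $2/\delta$ cells. On the other cells $\chi_\theta$ oscillates by at most $C\delta^\gamma$.

*Term 1.* By (A.9), $\mathbb E\|\hat f_\theta\cdot(\hat r-\theta)-g_{\theta^0}\|_2^2\le C\log^{-4}m$. Since $Q$ is independent of the cases, Term 1 differs negligibly from $(Q-P_\star)g_{\theta^0}$.

*Term 2.* The cells are independent given the search. So $P_\star[\hat f_\theta e]$ has $L^2$ norm at most $C\delta/\log^4m$ and is negligible. The rest of Term 2 equals
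$$\frac1{m'}\sum_{\text{main}}\hat\chi(X_i)\{A_i-\bar r(X_i)(1-A_i)\},\qquad\hat\chi=\Pi(\hat f_\theta q_\star/q_0).$$
This sum and the second part of $\mathbb L$ are both centered. Their difference has variance at most $C\varepsilon^2(\mathbb E\|\hat\chi-\chi_{\theta^0}\|_2^2+\delta^{2\gamma})$. It is negligible by (A.9) and the bound $\|\Pi\chi_{\theta^0}-\chi_{\theta^0}\|_2^2\le C(\delta^{2\gamma}+\delta)$.

*Term 3.* By the facts about the chains,
$$|P_\star[f_\theta\cdot(\bar r-r)]|=\Big|\int(\chi_\theta-\Pi\chi_\theta)(\Pi r-r)q_0\Big|\le C\delta^{1+\gamma},$$
which is negligible. It remains to integrate $|\bar r-r|$ over the segment $[t_1,t_2]$ between $\hat c$ and $t^*$ on each line.

Extend $r(t)$ to all real $t$ by projecting $u+t\mathbf 1$ coordinatewise onto the square. Then $|\bar r-r|\le r(t+\delta)-r(t-\delta)$. The integral is therefore at most
$$2\delta\{r(t_2+\delta)-r(t_1-\delta)\}.$$
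This is at most $2R\delta$ on bad lines. On good active lines it is at most $C\delta(K^2/M+\delta^\gamma)$, by (A.8). By (A.7), Term 3 is negligible.

*Term 4.* Lemma A.1 gives $|\hat\rho|\le M^{1/4}\varepsilon/(K\hat h)\le M^{-3/4}$ on active lines. Replacing $Q$ by $P_\star$ therefore has a negligible effect.

The integral of $|\hat\rho|$ along a line is at most $2M^{1/4}\varepsilon$. Given the search, the values of $\hat\rho$ on two lines are independent when their values of $u_2-u_1$ differ by more than $2/M$. So the conditional variance of $P_\star[(\upsilon-\lambda)\hat\rho]$ is at most $CM^{-1/2}\varepsilon^2$. It remains to bound $\int|\mathbb E\hat\rho-\rho|\,dw$, where the expectation is given the search.

On a bad line, $\int|\mathbb E\hat\rho|\,dt\le CK^{10}\varepsilon$, since $|\mathbb E\hat\rho|\le Cb^{-1/2}$. By (A.7) and (A.10), bad lines contribute negligibly.

Consider a good active line and $t\le\hat c$; the other side is symmetric. By (A.8), both $\rho$ and $\hat\rho$ vanish for $t<\hat c-K\hat h$. For other $t$, the expected number of main cases in $B(w)$ is at least $cm\hat h^2/K^6\ge cKJb$. So there are fewer than $Jb$ with probability at most $e^{-M}$.

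When there are enough cases, the assignments are i.i.d. with odds $x(t)\in[r(t),r(t+\eta)]$. Since $t+\eta\le\max\hat I$, (A.8) gives
$$(x(t)-\theta)_+\le CK^2\varepsilon/\hat h\le b^{-1/2}.$$
The truncation in Lemma A.1 thus has no effect. The integrated bias is at most
$$\frac{CK\hat h}{J\sqrt b}+Ce^{-M}+\int_0^{\hat c}\{(r(t+\eta)-\theta)_+-(r(t)-\theta)_+\}\,dt.$$
The integral is at most $\eta\cdot CK^2\varepsilon/\hat h$. Each of the three parts is therefore $O(\varepsilon/K)$, and Term 4 is negligible. This proves the expansion.

*Step 4: the gradients.* Multiply the two densities by $1+ys_\star(w)$ and $1+ys(x,A)$, where the scores are bounded and centered. Then $r$ becomes $r+yr\{s(\cdot,1)-s(\cdot,0)\}+O(y^2)$.

The minimizer $\theta^0$ of $D$ is unique, so the perturbed minimizers converge to it. Since $P_\star\{r=\theta^0\}=0$, dominated convergence shows that the difference quotient of $D(\theta)$ in $y$ has the limit
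$$P_\star[g_{\theta^0}s_\star]+P_\star[f_{\theta^0}r\{s(\cdot,1)-s(\cdot,0)\}]$$
as $(y,\theta)\to(0,\theta^0)$. Evaluating at the perturbed and unperturbed minimizers shows that this limit is the derivative of $V$. Its second term equals $\mathbb E[\chi_{\theta^0}(X)\{A-r(X)(1-A)\}s(X,A)]$. The influence functions are thus gradients, and they are canonical because the model is nonparametric. ∎

### A.4 Lower bounds (Theorem 6)

We combine the antichain construction for monotone functions (Gao and Wellner, 2007; Han et al., 2019) with moment matching (Lepski et al., 1999; Cai and Low, 2011).

For continuous $\Psi$ on $[-1,1]$, let $E_J(\Psi)$ be its uniform distance from the polynomials of degree at most $J$. The duality used in the last two papers gives probability measures $\pi_0,\pi_1$ on $[-1,1]$ with the same first $J$ moments and
$$\pi_1\Psi-\pi_0\Psi=2E_J(\Psi).$$
We also use $E_J(|\cdot|)\ge c/J$ (Bernstein, 1914).

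**Common construction.** Put $\beta=\min(R/2,1-1/\kappa)$. Let $r=R/2+e$, where $e$ is monotone, $|e|\le\beta$, and $e(\mathbf 1-w)=-e(w)$ almost everywhere. Then $q=(1+r)/(1+R/2)\in[1/\kappa,\kappa]$, so the law is in $\mathcal N$. The allocation $\mu\{1+\mathrm{sign}(e)\}$ is feasible and optimal. Hence
$$\phi=1-R/2-\|e\|_1.$$

Partition the unit cube into cubes of side $h$, where $1/h\ge3$ is odd. Call a cube *central* if its center lies on the hyperplane $\mathbf 1^\top w=d/2$. Apart from the middle cube, reflection groups the central cubes into pairs. The number of pairs is of order $h^{1-d}$.

We attach a parameter $\omega_j\in[-1,1]$ to pair $j$. By antisymmetry, a case falls in a given pair with probability $2h^d$ whatever the parameters are. Given that it does, its density will be affine in $\omega_j$. For $l=0,1$, prior $l$ draws the $\omega_j$ independently from $\pi_l$. Given the pair counts, the data in different pairs are then independent.

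For (i) and (ii) it suffices to establish two facts.

- The two mixture laws of the data have total variation distance $o(1)$.
- For some sequence $\phi_m$, with probability tending to one, $\phi\le\phi_m-\delta_m$ under prior 1 and $\phi\ge\phi_m+\delta_m$ under prior 0.

Indeed, the two error probabilities of the test $1\{\tilde\phi\le\phi_m\}$ then sum to at least $1-o(1)$. Also, a valid $\tilde\phi_L$ is at most $\phi_m$ with probability at least $1-\alpha-o(1)$ under prior 1, and hence under prior 0.

**Proof of (i).** Set $e=-\beta$ on cubes centered below the hyperplane, $e=\beta$ on those centered above it, and $e=0$ on the middle cube. On the two cubes of pair $j$, set $e=\beta\omega_j$ and $e=-\beta\omega_j$. If $w\le w'$ lie in different cubes, the center of the second cube has the larger coordinate sum. So $e$ is monotone. Moreover,
$$\|e\|_1=\text{const}+2\beta h^d\sum_j|\omega_j|.$$

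Take the largest $h$ with $mh^d\le\log m$. Take $J=\lceil12\log m\rceil$ and $\Psi=|\cdot|$. By Chernoff's inequality, some pair holds more than $J$ cases with probability at most $m2^{-J}\to0$. When none does, the likelihood has degree at most $J$ in each $\omega_j$, and the two mixtures agree.

The prior means of $\phi$ differ by at least $ch/\log m$. The prior standard deviations are $O(h^{(d+1)/2})=o(h/\log m)$. This gives both facts.

**Proof of (ii).** Let $x_\perp$ be the projection of $x$ orthogonal to $\mathbf 1$, and put
$$\psi(x)=\tfrac14\big(\tfrac12-\|x_\perp\|_2-|\mathbf 1^\top x|\big)_+.$$
This function is supported in $[-1/2,1/2]^d$, and its partial derivatives are bounded by $1/2$. Let $w_j$ be the center of one cube of pair $j$. With $c_0=\beta/(d+2)$, set
$$e(w)=c_0\Big[\mathbf 1^\top w-\frac d2+h\sum_j\omega_j\Big\{\psi\Big(\frac{w-w_j}h\Big)-\psi\Big(\frac{\mathbf 1-w-w_j}h\Big)\Big\}\Big].$$
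Then $|e|\le\beta/2$, and the partial derivatives of $e$ lie in $[c_0/2,3c_0/2]$. Also,
$$\|e\|_1=\text{const}+2c_0h^{d+1}\sum_j\Psi(\omega_j),\qquad\Psi(\omega)=\int\big\{|\mathbf 1^\top x+\omega\psi(x)|-|\mathbf 1^\top x|\big\}\,dx.$$
For $g\ge0$ and $|y|\le1/4$, direct integration gives
$$\int\{|s+y(g-|s|)_+|-|s|\}\,ds=\frac{g^2y^2}{1+|y|}.$$
Hence $\Psi(\omega)=c\,\omega^2/(4+|\omega|)$. This is not a polynomial, so $E_J(\Psi)>0$ for every $J$.

We may suppose that $\epsilon$ is small. Take $h\asymp m^{-1/(d+2)-\epsilon/4}$ and a fixed $J\ge5/\epsilon$. The prior means of $\phi$ differ by at least $ch^2\gg\delta_m$, and the standard deviations are $o(h^2)$.

With probability tending to one, every pair holds $N\le4mh^d$ cases. Within a pair, the likelihood ratio of one case relative to $\omega_j=0$ is $1+\omega_j\zeta$, where $\zeta$ is centered and $|\zeta|\le Ch$. Expand the product over cases and use orthogonality. The squared $L^2$ distance between the two mixture likelihood ratios is then at most
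$$4\sum_{k>J}\binom Nk(Ch)^{2k}\le4\sum_{k>J}m^{-\epsilon k}\le m^{-4}$$
for large $m$. Summing the resulting total variation bounds over at most $m$ pairs gives $o(1)$.

**Proof of (iii).** Use the construction in (i) with the largest $h$ such that $mh^d\le1/8$. Generate the data with all $\omega_j=0$. Each pair is occupied with probability at most $1/4$. So with probability at least $1/2$, at least half of the pairs are empty.

Fix such a value of $X_1,\dots,X_m$, and change $\omega_j$ to 1 on the empty pairs. This leaves the conditional law of the data unchanged and lowers $\phi$ by at least $ch$. Conditional coverage under the changed law gives $\tilde\phi_L\le\phi-ch$ with conditional probability at least $1-\alpha$ under the original law. ∎
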